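\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{paralist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Gl}{\mathbf{Gl}}
\newcommand{\Sl}{\mathbf{Sl}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\ot}{\otimes}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\pp}{\mathbf{p}}

\title{Limits of diagonalizable commuting pairs and of normal operators in Krein spaces: an obstruction beyond the index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $T$ be a commuting pair of bounded operators on a separable complex Hilbert space which is Fredholm on the boundary $\Sigma$ of a bidisc. We attach to $T$ a double sequence $\delta(T)$ of complex numbers. If $T$ is a norm limit of diagonalizable commuting pairs, then $\delta(T)$ and the index on $\Sigma$ vanish. Conversely, if both vanish, then $T\oplus W$ is such a limit for some $W$ which is itself such a limit and is Fredholm on $\Sigma$. The class $\delta(T)$ is not determined by the spectrum, the dimensions of the homology at Fredholm points and the image of $T$ in the Calkin algebra. Hence no criterion of Apostol--Foia\c{s}--Voiculescu type in terms of these data exists for commuting pairs, or for the normal operators of a separable Krein space with both indices infinite.
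\end{abstract}

\section{Introduction}
\label{s:intro}

Let $\cH$ be a separable complex Hilbert space and let $B=B^H$ be invertible. (All operators are bounded, and $^H$ denotes the Hilbert space adjoint.) With $[x,y]_B=\langle Bx,y\rangle$ the space $\cH$ becomes a Krein space. Its two indices are the dimensions of the positive and the negative spectral subspace of $B$. An operator $N$ is $B$-normal if it commutes with $N^\star:=B^{-1}N^HB$, and $\cN(B)$ is the set of these operators. Thus $(N,N^\star)$ is a commuting pair. For any commuting pair $T=(X,Y)$ we use the following terms.
\begin{enumerate}[(a)]
\item $T$ is \emph{diagonalizable} if there is a Riesz basis of common eigenvectors of $X$ and $Y$. The same word is used for single operators.
\item $T$ is \emph{approximable} if it is a norm limit of diagonalizable pairs.
\item $T$ is \emph{nonsingular} at $\lambda\in\CC^2$ if the homology spaces $H_0,H_1,H_2$ of its Koszul complex at $\lambda$ vanish. The other points form the Taylor spectrum $\sigma(T)$. The pair is \emph{Fredholm} at $\lambda$ if the three spaces have finite dimension, and its \emph{index} is then $\dim H_0-\dim H_1+\dim H_2$.
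\item The \emph{spectral picture} of $T$ consists of $\sigma(T)$, the set of Fredholm points, and the three numbers $\dim H_k$ at each Fredholm point.
\end{enumerate}

If $\dim\cH<\infty$, every commuting pair is approximable by the theorem of Motzkin and Taussky \cite{MT}. De la Cruz and Saltenberger \cite{CS} proved the structured counterpart: the diagonalizable matrices are dense in $\cN(B)$. In infinite dimension density fails already for single operators, but the failure is completely understood. By the work of Apostol, Foia\c{s} and Voiculescu, $A$ is a limit of diagonalizable operators if and only if $A-\lambda$ has index zero whenever it is semi-Fredholm (see \cite{AFV,Voi} and \cite[Ch.\,6]{Her}). This raises the question: ``Are indices also the only obstructions for commuting pairs and for $B$-normal operators, and if not, what is missing?''

We show that they are not. The missing invariant takes continuous values, and it belongs to a closed hypersurface of Fredholm points instead of a single point. Put $\|\lambda\|=\max(|\lambda_1|,|\lambda_2|)$ and
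$$\Sigma=\{\lambda\in\CC^2:\|\lambda\|=1\}.$$
Other bidiscs are reduced to this one by an affine change of $X$ and $Y$. If $T$ is Fredholm on the connected set $\Sigma$, its index there is a constant $\ind T$. In Section \ref{ss:class} we define its \emph{determinant class} $\delta(T)=(\delta_{jk}(T))_{j,k\ge1}$, with $\delta_{jk}(T)\in\CC$.

\begin{quote}
\textbf{Main result.} Let the commuting pair $T$ be Fredholm on $\Sigma$. If $T$ is approximable, then $\ind T=0$ and $\delta(T)=0$. Moreover, these two equations hold if and only if $T\oplus W$ is approximable for some approximable pair $W$ that is Fredholm on $\Sigma$.

There are pairs with $\delta\ne0$ that are compact perturbations of an approximable pair with the same spectral picture. If both indices of $B$ are infinite, the closure of the diagonalizable operators in $\cN(B)$ likewise cannot be described by the spectral picture of $(N,N^\star)$ and the image of $N$ in the Calkin algebra.
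\end{quote}

The first part assumes nothing about $T$ away from $\Sigma$, and no essential normality. It says that, up to direct summands, the index and $\delta$ are all the obstructions carried by $\Sigma$. The summand $W$ cannot be omitted (Example \ref{ex:shift}). The proof also explains why a determinant is all that survives. Holomorphic matrix functions of determinant one can be approximated by invertible matrices over the ring of Laurent polynomials, whereas the only scalar units of that ring are monomials.

Closures of similarity orbits of commuting tuples were studied by Curto and Herrero \cite{CH}. Gelca \cite{Gel} showed that a Fredholm pair of index zero need not have a nonsingular commuting compact perturbation. His obstruction is the index of one member of the pair, and all such indices vanish in our examples. The class $\delta$ describes the determinant line bundle of the Koszul complex near $\Sigma$. This bundle is a known object, see Kaad and Nest \cite{KN}, but we are not aware that it has been used in this approximation problem. Several tools are borrowed. Framed complexes come from the theory of instantons \cite[Ch.\,2]{Nak}. Lemma \ref{lem:rota} is a form of Rota's model \cite{Rota,CH}, and the passage between operators and sheaves is in the spirit of \cite{EP}. Lemma \ref{lem:laurent} is an elementary relative of Donaldson's approximation theorem \cite{Don}.

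Section \ref{s:basics} collects the tools. Sections \ref{ss:class} to \ref{ss:converse} contain the definition of $\delta$ and the first part of the main result. The examples follow in Section \ref{ss:examples}, and $\cN(B)$ is treated in Section \ref{ss:normal}. Section \ref{s:conclusions} states what remains open.

\section{Preliminaries and basic Results}
\label{s:basics}

The Koszul complex of $T=(X,Y)$ at $\lambda$ is $\cH\xrightarrow{a(\lambda)}\cH^2\xrightarrow{b(\lambda)}\cH$, where
$$a(\lambda)x=\big((Y-\lambda_2)x,\,(\lambda_1-X)x\big),\qquad b(\lambda)(x_1,x_2)=(\lambda_1-X)x_1+(\lambda_2-Y)x_2 .$$
Its homology spaces are $H_2=\ker a$, $H_1=\ker b/\ran a$ and $H_0=\cH/\ran b$. We use the following standard facts \cite{Tay,Cur,EP}. The set $\sigma(T)$ is compact and projects onto $\sigma(X)$ and $\sigma(Y)$. If it is a disjoint union of two compact sets, then $T$ is similar to a direct sum of two pairs with these spectra. At a Fredholm point $a$ and $b$ have closed range. The Fredholm property and the index are stable under small changes of $\lambda$, and under small or compact perturbations of $T$ that preserve commutativity.

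We also call a Hilbert space with a commuting pair a \emph{module}, and then write $z,w$ for its two operators. Homomorphisms are bounded intertwining maps and submodules are closed, so isomorphic means similar. A short exact sequence of modules gives a long exact sequence of Koszul homology. In particular, if two of its terms are nonsingular at $\lambda$, so is the third. For a Hilbert space $\cE$, the module $G\ot\cE$ is a direct sum of copies of $G$, and it is nonsingular wherever $G$ is. We put $G^\infty=G\ot\ell^2$.

We write $G_j\to G$ if there are pairs isomorphic to the $G_j$ that converge to $G$ in norm. If all $G_j$ equal $G'$, we say that $G'$ \emph{degenerates} to $G$ and write $G'\rightsquigarrow G$. Limits, degenerations and finite direct sums of approximable modules are approximable. Commuting pairs of normal operators are approximable by the spectral theorem.

A \emph{monad} is a complex of modules $G'\xrightarrow{u}G\xrightarrow{v}G''$ in which $u$ is bounded below and $v$ is onto. Its homology $\ker v/\ran u$ is again a module.

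\begin{lemma}\label{lem:monad}
\begin{enumerate}[(a)]
\item A module with a finite filtration by submodules degenerates to the direct sum of the successive quotients. In particular, $G\rightsquigarrow G'\oplus E\oplus G''$ for a monad with homology $E$.
\item Suppose a three-term complex has a finite filtration whose successive quotients are monads. Then it is a monad, and its homology has a filtration whose quotients are their homologies.
\item Suppose complexes of modules on fixed Hilbert spaces converge to a monad, in the sense that all operators and maps converge in norm. Then they are eventually monads, and their homologies converge.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write the pair in block triangular form and conjugate by a scalar block diagonal operator that makes the off-diagonal blocks small.

(b) A block triangular operator is bounded below, or onto, if its diagonal blocks are. The second claim follows from the long exact sequence.

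(c) The homology is the compression of $G$ by the orthogonal projection $I-u(u^Hu)^{-1}u^H-v^H(vv^H)^{-1}v$. This projection depends continuously on $u,v$, and nearby projections are conjugate by unitaries close to $I$.
\end{proof}

\subsection{Holomorphic and Laurent Matrix Functions}

For $0<r<R$ the shell $\Omega(r,R)=\{r<\|\lambda\|<R\}$ is the union of
$$U_1=\{|z|<R,\ r<|w|<R\}\quad\text{and}\quad U_2=\{r<|z|<R,\ |w|<R\}.$$
We need the following special cases of theorems of Allan and Grauert.

\begin{theorem}[\cite{All,Gra}]\label{thm:oka}
Let $U\subset\CC^2$ be a product of open discs or annuli.
\begin{enumerate}[(a)]
\item A holomorphic operator function on $U$ that is right (left) invertible at each point has a holomorphic right (left) inverse.
\item A topologically trivial holomorphic vector bundle on $U$ is holomorphically trivial. A null-homotopic holomorphic map $U\to\Sl_n(\CC)$ is homotopic to $I$ through holomorphic maps.
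\end{enumerate}
\end{theorem}

The next lemma is the reason why determinants are the only holomorphic obstruction.

\begin{lemma}\label{lem:laurent}
Let $A$ be a closed annulus centred at $0$ and $\Lambda=\CC[z^{\pm1},w^{\pm1}]$.
\begin{enumerate}[(a)]
\item Every holomorphic map $g$ from a neighbourhood of $A\times A$ to $\Sl_n(\CC)$ is a uniform limit on $A\times A$ of elements of $\Sl_n(\Lambda)$.
\item For every $\gamma\in\Gl_m(\Lambda)$ there are $\gamma_1\in\Gl_m(\CC[z,w^{\pm1}])$ and $\gamma_2\in\Gl_m(\CC[z^{\pm1},w])$ with $\gamma\gamma_2=\gamma_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A product of two annuli retracts onto a $2$-torus, and $\pi_1$ and $\pi_2$ of $\Sl_n(\CC)$ vanish. So $g$ is null-homotopic. Subdividing a homotopy given by Theorem \ref{thm:oka}(b), we write $g$ as a finite product of holomorphic $\Sl_n$-valued functions that are close to $I$ near $A\times A$. By Gaussian elimination and Whitehead's lemma each of these is a product of matrices $I+fE_{jk}$, where $E_{jk}$ is a matrix unit, $j\ne k$, and $f$ is holomorphic near $A\times A$. Now truncate the Laurent series of each $f$.

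(b) The matrix $\gamma$ glues trivial bundles on $\{w\neq0\}$ and $\{z\ne0\}$ to an algebraic vector bundle on $\CC^2\setminus\{0\}$. Its direct image on $\CC^2$ is coherent and reflexive, hence locally free \cite[Sec.\,1]{Har}. Algebraic vector bundles on $\CC^2$ are trivial by Seshadri's theorem \cite{Ses}. A global basis, written in the two charts, gives $\gamma_1$ and $\gamma_2$.
\end{proof}

\subsection{Modules of Analytic Functions}

Let $L_s$ be the $L^2$ space of the circle of radius $s$, let $P_s\subset L_s$ be the Hardy space, and put $P_s^-=L_s/P_s$. Let $Q_{r,R}$ be the closure of the Laurent polynomials in $L_r\oplus L_R$, that is, the Hardy space of the annulus. The spectra of multiplication by the variable on these four spaces are the circle, the closed disc (twice) and the closed annulus. Up to equivalent norms, $P_R$ is a closed subspace of $Q_{r,R}$ with quotient $P_r^-$.

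A tensor product of two such spaces is a module, with $z$ acting on the first factor and $w$ on the second. We put $V_s=P_s\ot P_s^-$ and $C_s=P_s^-\ot P_s^-$. Both are Fredholm for $\|\lambda\|<s$, and there is an exact sequence
\begin{equation}\label{equ:VC}
0\to V_s\to L_s\ot P_s^-\to C_s\to0 .
\end{equation}
Given a module $G$ and a pair $T$, substitute the operators $z,w$ of $G$ for $\lambda_1,\lambda_2$ in the Koszul complex of $T$. This gives a complex of modules
$$G[a,b]:\quad G\ot\cH\to G\ot\cH^2\to G\ot\cH .$$

\begin{lemma}\label{lem:rota}
Let $X$ and $Y$ have spectral radius less than $s$. Then $z-X$ is bounded below on $P_s\ot\cH$, $w-Y$ is onto on $P_s^-\ot\cH$, and $V_s[a,b]$ is a monad with homology $T$.
\end{lemma}

\begin{proof}
Both operators are invertible on $L_s\ot\cH$. This gives the first two claims, and hence the monad property. The map $\sum z^jx_j\mapsto\sum X^jx_j$ identifies the cokernel of $z-X$ on $V_s\ot\cH$ with $P_s^-\ot\cH$, where $z$ now acts as $X$. The homology is the kernel of $w-Y$ on this cokernel. It consists of the classes of $(w-Y)^{-1}x$ with $x\in\cH$, and $w$ acts on it as $Y$.
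\end{proof}

We now turn a vector bundle on a shell into a module. Fix $r<R$ and abbreviate $P=P_R$, $L=L_R$, $Q=Q_{r,R}$ and $A=\{r\le|z|\le R\}$. Let $\Gamma$ be holomorphic near $A\times A$, with values in the invertible operators on a Hilbert space $\cE$. Define
$$d_\Gamma:(P\ot Q\,\oplus\,Q\ot P)\ot\cE\to(Q\ot Q\,\oplus\,P\ot L)\ot\cE,\qquad d_\Gamma(f_1,f_2)=(f_1-\Gamma f_2,\ f_1).$$
This map is bounded below. Indeed, up to constants,
$$\|f_2\|_{Q\ot P}\lesssim\|\Gamma f_2\|_{Q\ot L}\lesssim\|f_1-\Gamma f_2\|_{Q\ot Q}+\|f_1\|_{P\ot L}$$
and $\|f_1\|_{P\ot Q}\lesssim\|f_1-\Gamma f_2\|_{Q\ot Q}+\|f_2\|_{Q\ot P}$.

Let $M(\Gamma)$ be the cokernel of $d_\Gamma$, and write $M_{r,R}=M(1)$ when $\cE=\CC$ and $\Gamma=1$. The operator $d_\Gamma$ is continuous in $\Gamma$ for the supremum norm on $A\times A$. Suppose $\Phi_i$ is holomorphic near $\overline{U_i}$ for $i=1,2$, and $\Phi_1\Gamma=\Gamma'\Phi_2$. Then multiplication by $\Phi_1$ induces a homomorphism $M(\Gamma)\to M(\Gamma')$, which we denote by $(\Phi_1,\Phi_2)$.

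\begin{lemma}\label{lem:shell}
\begin{enumerate}[(a)]
\item $M(\Gamma)$ is nonsingular outside the closure of $\Omega(r,R)$. For $\lambda\in U_i$ we have $H_0=H_2=0$, and there is an isomorphism $\varphi_i(\lambda):H_1\to\cE$ induced by a holomorphic operator function. On $U_1\cap U_2$ we have $\varphi_1=\Gamma\varphi_2$. In the coordinates $\varphi_i$, a homomorphism $(\Phi_1,\Phi_2)$ acts on $H_1$ as $\Phi_i(\lambda)$.
\item There is an exact sequence $0\to V_R\to M_{r,R}\to C_r\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Outside the closed shell both the source and the target of $d_\Gamma$ are nonsingular. Dividing the target by the image of only one summand of the source gives exact sequences
$$0\to P\ot Q\ot\cE\to G_1\to M(\Gamma)\to0,\qquad0\to Q\ot P\ot\cE\to G_2\to M(\Gamma)\to0 .$$
Multiplication of the first summand by $\Gamma^{-1}$ shows that $G_1\cong(Q\ot P_r^-\oplus P\ot L)\ot\cE$. The module $G_2$ has the submodule $P\ot L\ot\cE$, with quotient $P_r^-\ot Q\ot\cE$. So $G_i$ is nonsingular on $U_i$.

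At $\lambda\in U_i$ the left term of the $i$-th sequence has $H_1=H_2=0$, and evaluation at $\lambda$ identifies its $H_0$ with $\cE$. Hence $M(\Gamma)$ has $H_0=H_2=0$, and the connecting map is an isomorphism $\varphi_i(\lambda)$.

Explicitly, lift a cycle to elements $y_1,y_2$ of the target of $d_\Gamma$, and write
$$(\lambda_1-z)y_1+(\lambda_2-w)y_2=d_\Gamma(f_1,f_2).$$
Then $\varphi_i(\lambda)$ sends the cycle to $f_i(\lambda)$. With a fixed linear lifting and a fixed left inverse of $d_\Gamma$, this formula is holomorphic in $\lambda$. For $\lambda\in U_1\cap U_2$, evaluating the first component at $\lambda$ gives $f_1(\lambda)=\Gamma(\lambda)f_2(\lambda)$. A homomorphism $(\Phi_1,\Phi_2)$ replaces $f_i$ by $\Phi_if_i$.

(b) The first component maps $M_{r,R}$ onto $(Q\ot Q)/(P\ot Q+Q\ot P)\cong C_r$. The kernel consists of the classes of $(0,v)$ with $v\in P\ot L$. Such a class vanishes exactly when $v\in P\ot P$.
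\end{proof}

\section{Limits of diagonalizable Operators}
\label{s:limits}

\subsection{The Determinant Class}
\label{ss:class}

Let $T$ be Fredholm on $\Sigma$. Given operators $\pi:\cH\to\CC^{k_1}$ and $\iota:\CC^{k_2}\to\cH$, put $\cK=\cH^2\oplus\CC^{k_1}\oplus\CC^{k_2}$ and define $\alpha(\lambda):\cH\to\cK$ and $\beta(\lambda):\cK\to\cH$ by
$$\alpha(\lambda)x=(a(\lambda)x,\pi x,0),\qquad\beta(\lambda)(y,c_1,c_2)=b(\lambda)y+\iota c_2 .$$
Then $\beta\alpha=0$. We call $(\pi,\iota)$ a \emph{framing} if $\alpha$ is bounded below and $\beta$ is onto at all points of $\Sigma$. At a single point this can be achieved because $T$ is Fredholm. Both conditions are open and persist when components are added to $\pi$ or $\iota$. So framings exist by compactness.

For a given framing, these conditions and the Fredholm property hold on a shell $\Omega(r,R)$ with $r<1<R$. By the additivity of Euler characteristics, $\ker\beta/\ran\alpha$ has dimension
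\begin{equation}\label{equ:rank}
n=k_1+k_2-\ind T .
\end{equation}

On $U_i$ choose a holomorphic left inverse $\ell_i$ of $\alpha$ and a holomorphic right inverse $s_i$ of $\beta$. The holomorphic idempotent $(I-\alpha\ell_i)(I-s_i\beta)$ projects onto a complement of $\ran\alpha$ in $\ker\beta$. Since $U_i$ retracts onto a circle, its range has a holomorphic basis $e_i:\CC^n\to\cK$ by Theorem \ref{thm:oka}(b).

Let $\ii$ be the inclusion of the first summand of $\cH\oplus\CC^n\oplus\cH$, and let $\pp$ be the projection onto the last. Then $\Psi_i=[\,\alpha\ \ e_i\ \ s_i\,]$ is invertible and holomorphic on $U_i$, with $\Psi_i\ii=\alpha$ and $\beta\Psi_i=\pp$. Any function with these properties is called a \emph{frame}. On $U_1\cap U_2$ we obtain
\begin{equation}\label{equ:Gamma}
\Gamma=\Psi_1^{-1}\Psi_2=\begin{bmatrix}I&\eta&\xi\\0&g&\zeta\\0&0&I\end{bmatrix},\qquad\det g=z^pw^qe^{h},
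\end{equation}
with integers $p,q$ and a holomorphic function $h$. For $j,k\ge1$ we define
$$\delta_{jk}(T)=\text{the coefficient of }z^{-j}w^{-k}\text{ in the Laurent series of }h .$$
By Cauchy's estimates, $\delta_{jk}(T)=O(\theta^{j+k})$ for some $\theta<1$.

\begin{proposition}\label{prop:delta}
The class $\delta(T)$ does not depend on the shell, the frames or the framing. It is invariant under similarity, additive under direct sums, and zero if $T$ is nonsingular on $\Sigma$. Each $\delta_{jk}$ is norm continuous on the set of commuting pairs that are Fredholm on $\Sigma$.
\end{proposition}

\begin{proof}
Shrinking the shell does not change Laurent coefficients. Two frames on $U_i$ differ by a triangular matrix as in \eqref{equ:Gamma}. So new frames multiply $\det g$ by zero-free holomorphic functions on $U_1$ and $U_2$. These have the form $w^{q'}e^{h_1}$ and $z^{p'}e^{h_2}$, where $h_1$ contains no negative power of $z$ and $h_2$ no negative power of $w$. Thus $\delta$ is unchanged.

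If $\pi$ is enlarged to $(\pi,\pi')$, use the basis $(e_i,0),(0,I)$ and the right inverse $(s_i,0)$. If $\iota$ is enlarged to $(\iota,\iota')$, use the basis $(e_i,0),(-s_i\iota',I)$ and the same right inverse. Then $g$ is replaced by
$$\begin{bmatrix}g&0\\-\pi'\eta&I\end{bmatrix}\qquad\text{or}\qquad\begin{bmatrix}g&-\zeta\iota'\\0&I\end{bmatrix},$$
which have the same determinant as $g$. Any two framings have a common enlargement, so $\delta$ is well defined. Invariance and additivity are now clear. If $T$ is nonsingular on $\Sigma$, we may take $k_1=k_2=n=0$.

Finally, let $T'$ be a commuting pair close to $T$. Form $\alpha',\beta'$ with the same $\pi,\iota$, so that $\beta'\alpha'=0$. On a slightly smaller shell put $s_i'=s_i(\beta's_i)^{-1}$ and $e_i'=(I-s_i'\beta')e_i$. Then $[\,\alpha'\ \ e_i'\ \ s_i'\,]$ converges uniformly to $\Psi_i$ as $T'\to T$. Hence it is invertible, and it is a frame for $T'$. So $g'\to g$ uniformly, and $\delta_{jk}(T')\to\delta_{jk}(T)$.
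\end{proof}

\begin{theorem}\label{thm:necessary}
Let $T$ be Fredholm on $\Sigma$. If $T$ is approximable, or merely a limit of commuting pairs with finite spectrum, then $\ind T=0$ and $\delta(T)=0$.
\end{theorem}

\begin{proof}
By rounding eigenvalues, a diagonalizable pair is a limit of diagonalizable pairs with finite spectrum. By continuity we may therefore assume that $\sigma(T)$ is finite. The shell used to define $\delta(T)$ contains a set $\{\|\lambda\|=\rho\}$ that misses $\sigma(T)$, so $\ind T=0$. Define $\delta$ with this set in place of $\Sigma$. The same frames give the same Laurent coefficients, and these vanish by Proposition \ref{prop:delta}.
\end{proof}

\subsection{Pairs without Spectrum in a Shell}
\label{ss:negligible}

Fix $r<1<R<S$. We call a module \emph{negligible} if its spectrum lies in
$$\{\|\lambda\|\le r\}\cup\{R\le\|\lambda\|\le S\}.$$
One fixed summand makes all such modules approximable.

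\begin{proposition}\label{prop:absorb}
There is a module $W_0$, nonsingular on $\Sigma$, such that $Z\oplus W_0$ is approximable for every negligible $Z$.
\end{proposition}

\begin{proof}
Choose $r<r'<1<R'<R$ and $S'>S$, and put $G=V_{r'}\oplus M_{R',S'}$. With $Q'=Q_{R',S'}$, and with $d_1$ formed for the radii $R',S'$, we have
\begin{gather*}
P_{r'}\ot P_{r'}\ \subset\ P_{r'}\ot L_{r'}\ \subset\ L_{r'}\ot L_{r'},\\
\ran d_1\ \subset\ Q'\ot Q'\oplus P_{S'}\ot L_{S'}\ \subset\ (L_{R'}\oplus L_{S'})^{\ot2}\oplus L_{S'}\ot L_{S'} .
\end{gather*}
Adding the two lines gives modules $G_1\subset G_2\subset G_3$ with $G_2/G_1=G$. All three are nonsingular on $\Sigma$, and $G_3$ is a pair of normal operators. Put
$$W_0=(G_1\oplus G\oplus G_3/G_2)^\infty .$$
It is nonsingular on $\Sigma$, and it is approximable because $G_3^\infty\rightsquigarrow W_0$.

A negligible module splits as $Z\cong Z_{\rm in}\oplus Z_{\rm out}$ according to the two parts of its spectrum. By Lemma \ref{lem:rota}, $Z_{\rm in}$ is the homology of the monad $V_{r'}[a,b]$ formed from its Koszul complex.

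Now let $a,b$ belong to $Z_{\rm out}$. This complex is exact for $\|\lambda\|<R$. There $b$ has a holomorphic right inverse $s$, and $[\,a\ \ s\,]$ is invertible. The operators of $C_{R'}$ may be substituted into power series converging on that bidisc, so $C_{R'}[a,b]$ is exact. By Lemmas \ref{lem:shell}(b), \ref{lem:rota} and \ref{lem:monad}(b), $M_{R',S'}[a,b]$ is a monad with homology $Z_{\rm out}$.

All terms of these two monads are sums of copies of $V_{r'}$ or $M_{R',S'}$. Lemma \ref{lem:monad}(a) therefore gives $G^\infty\rightsquigarrow Z\oplus G^\infty$. Hence $W_0\rightsquigarrow Z\oplus W_0$.
\end{proof}

The next lemma produces negligible modules by cancelling homology.

\begin{lemma}\label{lem:cancel}
Let the operators of a module $G$ have spectral radius at most $S$. Suppose a homomorphism $V_R^m\to G$ induces isomorphisms of Koszul homology at all points of $\Omega(r,R)$. Then some negligible module degenerates to $G\oplus C_R^m$. In particular, this holds for $G=M_{r,R}$ and $m=1$.
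\end{lemma}

\begin{proof}
Embed $V_R^m$ in $G\oplus(L_R\ot P_R^-)^m$ by the given map and \eqref{equ:VC}, and let $Z$ be the quotient. The module $L_R\ot P_R^-$ is nonsingular on the shell. So the embedding induces isomorphisms of homology there, and $Z$ is negligible. Moreover, $Z$ contains $G$ with quotient $C_R^m$. The last claim follows from Lemma \ref{lem:shell}(b), as $C_r$ is nonsingular on the shell.
\end{proof}

\subsection{Completeness of the Two Invariants}
\label{ss:converse}

We now prove the converse of Theorem \ref{thm:necessary} up to direct summands. The plan is to place $T$ inside a larger module in which the matrix $\Gamma$ of \eqref{equ:Gamma} can be varied freely, and then to make the relevant entries of $\Gamma$ algebraic.

\begin{theorem}\label{thm:main}
Let the commuting pair $T$ be Fredholm on $\Sigma$. The following are equivalent.
\begin{enumerate}[(a)]
\item $\ind T=0$ and $\delta(T)=0$.
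\item There is an approximable pair $W$, Fredholm on $\Sigma$, such that $T\oplus W$ is approximable.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem \ref{thm:necessary} and additivity show that (b) implies (a). Assume (a), and choose a framing and frames with $n\ge1$. By \eqref{equ:rank}, $n=k_1+k_2$.

Since $\delta(T)=0$, the function $h$ in \eqref{equ:Gamma} is a sum of two functions holomorphic on $U_1$ and $U_2$, respectively. After multiplying one column of each $e_i$ by a zero-free function, we may therefore assume $\det g=1$. Shrink the shell so that $\Psi_i$ is a frame on a neighbourhood of $\overline{U_i}$. Call the new shell $\Omega=\Omega(r,R)$ and put $M=M_{r,R}$. Fix $S>\max(R,\|X\|,\|Y\|)$, and take $W_0$ from Proposition \ref{prop:absorb}.

\medskip
\emph{Step 1: a monad whose homology contains $T$.} Let $Q^+=Q_{R,S}$. Let $Q^-$ be the space of formal Laurent series in which the monomials are orthogonal and the one of degree $k$ has norm $\min(R^k,S^k)$. On both spaces the spectrum of the variable lies in the closed annulus with radii $R,S$. There are exact sequences
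$$0\to P_S\to P_R\oplus Q^+\to L_R\to0,\qquad0\to L_R\to P_R^-\oplus Q^-\to P_S^-\to0,$$
with the maps $f\mapsto(f,f)$ and $(u,v)\mapsto u-v$. This is checked by comparing the norms of the monomials. Call the middle terms $D_1$ and $D_2$. Then
$$D_1\ot D_2=V_R\oplus F',\qquad F'=P_R\ot Q^-\,\oplus\,Q^+\ot D_2 .$$
Using $V_R\subset M$, we obtain a chain of modules
$$F_1:=P_S\ot L_R\ \subset\ F_2:=P_S\ot D_2\ \subset\ D_1\ot D_2\ \subset\ F:=M\oplus F' .$$
Here $F_2/F_1\cong V_S$. The module $F/F_2$ has a filtration with quotients $L_R\ot L_R$, $L_R\ot P_S^-$ and $C_r$. In particular, $F'$, $F_1$ and $F/F_2$ are negligible.

Substitute $z,w$ for $\lambda_1,\lambda_2$ in $\alpha$ and $\beta$, and consider the complex
\begin{equation}\label{equ:big}
F_2\ot\cH\xrightarrow{\ \alpha\ }F\ot\cK\xrightarrow{\ \beta\ }(F/F_1)\ot\cH .
\end{equation}
It has a filtration with the three quotients
$$F_1\ot\cH\to F_1\ot\cK\to0,\qquad V_S[\alpha,\beta],\qquad0\to(F/F_2)\ot\cK\to(F/F_2)\ot\cH .$$
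Each of them is a monad:
\begin{enumerate}[$(i)$]
\item In the first, the component $z-X$ of $\alpha$ is bounded below by Lemma \ref{lem:rota}.
\item The second has a filtration whose quotients are $V_S[a,b]$ and, in middle degree, $V_S^{k_1}$ and $V_S^{k_2}$. Lemma \ref{lem:rota} applies.
\item For the third we check that $\beta$ is onto on each piece of $F/F_2$. On $L_R\ot L_R$ and $L_r\ot L_r$ this holds because $\beta$ has a continuous right inverse on the two tori. It passes to the quotient $C_r$ of $L_r\ot L_r$. On $L_R\ot P_S^-$ the component $w-Y$ is onto.
\end{enumerate}
The homologies $Z_1$ and $Z_2$ of the first and third monad are negligible by the long exact sequence. By Lemma \ref{lem:monad}, \eqref{equ:big} is a monad, and its homology $E$ satisfies
\begin{equation}\label{equ:E}
E\rightsquigarrow T\oplus V_S^n\oplus Z_1\oplus Z_2 .
\end{equation}

\medskip
\emph{Step 2: varying $\Gamma$.} Let $\Gamma'$ be holomorphic near $A\times A$ and of the triangular shape \eqref{equ:Gamma}, with an invertible middle block of any size $m$. Then $\Gamma'\ii=\ii$ and $\pp\Gamma'=\pp$. So the constants $\ii$ and $\pp$ induce homomorphisms $M\ot\cH\to M(\Gamma')\to M\ot\cH$ with composite zero. We obtain a complex
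\begin{equation}\label{equ:twisted}
F_2\ot\cH\longrightarrow M(\Gamma')\oplus F'\ot\cK\longrightarrow(F/F_1)\ot\cH .
\end{equation}
Its first map is the restriction of $\ii\oplus\alpha$, which is defined on $(M\oplus F')\ot\cH$. Its second map is $\pp\oplus\beta$, followed by the quotient map. When \eqref{equ:twisted} is a monad, let $E(\Gamma')$ be its homology.

The homomorphism $(\Psi_1,\Psi_2):M(\Gamma)\to M\ot\cK$ is invertible and carries $\ii,\pp$ to $\alpha,\beta$. Thus for $\Gamma'=\Gamma$ the complex \eqref{equ:twisted} is isomorphic to \eqref{equ:big}, and $E(\Gamma)\cong E$.

We compute the Koszul homology of $E(\Gamma')$ at $\lambda\in U_i$. The maps $F_2\to F\to M$ and $M\to F\to F/F_1$ induce isomorphisms of homology there, and $F'$ is nonsingular. By Lemma \ref{lem:shell}(a), the terms of \eqref{equ:twisted} have $H_0=H_2=0$, and their spaces $H_1$ form the complex
$$\cH\xrightarrow{\ \ii\ }\cH\oplus\CC^m\oplus\cH\xrightarrow{\ \pp\ }\cH .$$
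Two long exact sequences now show that $E(\Gamma')$ has $H_0=H_2=0$ and $H_1=\ker\pp/\ran\ii=\CC^m$.

\medskip
\emph{Step 3: an algebraic choice.} Take $g'\in\Sl_n(\Lambda)$ close to $g$ on $A\times A$, by Lemma \ref{lem:laurent}(a). Take a partial sum $\eta'$ of the Laurent series of $\eta$ that is close to $\eta$. Choose $\nu$ such that $(zw)^\nu\eta'$ is a polynomial, and then $\varepsilon>0$ such that $\tau=\varepsilon(zw)^{-\nu}$ is small on $A\times A$. On $\cH\oplus\CC^n\oplus\CC^n\oplus\cH$ put
$$\Gamma_0=\begin{bmatrix}I&0&\eta&\xi\\0&I&0&0\\0&0&g&\zeta\\0&0&0&I\end{bmatrix},\qquad
\Gamma'=\begin{bmatrix}I&0&\eta'&\xi\\0&I&\tau I&0\\0&0&g'&\zeta\\0&0&0&I\end{bmatrix}.$$
Then $E(\Gamma_0)\cong E\oplus M^n$, and $\Gamma'$ can be taken arbitrarily close to $\Gamma_0$.

As in Lemma \ref{lem:monad}(c), identify $(\ran d_{\Gamma'})^\perp$ with $(\ran d_{\Gamma_0})^\perp$ by a unitary close to $I$. The operators of $M(\Gamma')$ and the maps $\ii,\pp$ are compressions of fixed operators, so they converge as $\Gamma'\to\Gamma_0$. By Lemma \ref{lem:monad}(c), $E(\Gamma')$ is eventually defined, and
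\begin{equation}\label{equ:limit}
E(\Gamma')\to E\oplus M^n .
\end{equation}

Let $\gamma=\left[\begin{smallmatrix}I&\tau I\\0&g'\end{smallmatrix}\right]\in\Gl_{2n}(\Lambda)$ be the middle block of $\Gamma'$. Define a polynomial operator function on $\CC^n\oplus\CC^n$ by
$$\Phi(u,v)=(\tau^{-1}\eta'u,\ u,\ v,\ 0).$$
Both $\Gamma'\Phi$ and $\Phi\gamma$ send $(u,v)$ to $(\tau^{-1}\eta'u+\eta'v,\ u+\tau v,\ g'v,\ 0)$. With $\gamma_1,\gamma_2$ from Lemma \ref{lem:laurent}(b), it follows that $\Phi\gamma_1=\Gamma'\Phi\gamma_2$. So $(\Phi\gamma_1,\Phi\gamma_2)$ is a homomorphism $M^{2n}\to M(\Gamma')$.

Since $\pp\Phi=0$, it induces a homomorphism $M^{2n}\to E(\Gamma')$. By Step 2, this acts on $H_1$ at $\lambda\in U_i$ as the invertible matrix $\gamma_i(\lambda)$. Its restriction to $V_R^{2n}$ therefore satisfies the hypothesis of Lemma \ref{lem:cancel}. By Proposition \ref{prop:absorb}, the module $E(\Gamma')\oplus C_R^{2n}\oplus W_0$ is approximable. No bound on $\Phi$, $\gamma_1$ or $\gamma_2$ is needed here.

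\medskip
\emph{Step 4: conclusion.} The module $W_0$ does not depend on $\Gamma'$. By \eqref{equ:limit} and \eqref{equ:E}, $T\oplus W$ is approximable for
$$W=(V_S\oplus C_R)^n\oplus(M\oplus C_R)^n\oplus Z_1\oplus Z_2\oplus W_0 .$$
Each summand of $W$ is Fredholm on $\Sigma$. The negligible module $M_{R,S}$ degenerates to $V_S\oplus C_R$ by Lemma \ref{lem:shell}(b). Some negligible module degenerates to $M\oplus C_R$ by Lemma \ref{lem:cancel}. So $Z\oplus W_0\rightsquigarrow W$ for a negligible $Z$, and $W$ is approximable.
\end{proof}

\begin{example}\label{ex:shift}
Let $T=(2U,0)$, where $U$ is the unilateral shift. This pair is Fredholm of index zero for $\|\lambda\|<2$. A single frame exists on a bidisc containing $\Sigma$, so $\delta(T)=0$. But $T$ is not approximable, since $U$ has index $-1$. Thus $W$ is needed in Theorem \ref{thm:main}.

The requirement that $W$ be Fredholm on $\Sigma$ is essential too. Every pair is negligible after scaling, so by Proposition \ref{prop:absorb} some approximable summand makes it approximable.
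\end{example}

\subsection{Pairs with a Prescribed Class}
\label{ss:examples}

We next show that every exponentially decaying double sequence occurs as a determinant class. Moreover, it can be produced by a compact perturbation that does not change the spectral picture.

\begin{theorem}\label{thm:examples}
Let $0<\theta<1$. There is an approximable pair $T_0$, Fredholm on $\Sigma$, with the following property. For every $c=(c_{jk})_{j,k\geq1}$ with $c_{jk}=O(\theta^{j+k})$ there is a commuting pair $T_c$ on the same space such that
\begin{enumerate}[(a)]
\item $\delta(T_c)=c$, so $T_c$ is not approximable for $c\ne0$;
\item $T_c$ and $T_0$ have the same spectral picture;
\item both entries of $T_c-T_0$ are compact, and $T_{tc}$ tends to $T_0$ in norm as $t\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\theta<r<1<R<S$. Put $h=\sum c_{jk}z^{-j}w^{-k}$ and $g=e^h$. The pair
$$T_0=M(1)\oplus C_R\oplus W_0$$
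is approximable by Lemma \ref{lem:cancel} and Proposition \ref{prop:absorb}. The pair $T_c$ will be an isomorphic copy of $M(g)\oplus C_R\oplus W_0$.

(a) By Lemma \ref{lem:shell}(a), we may take $k_1=k_2=0$ for $M(g)$ and normalize the frames by $\varphi_ie_i=1$. Then the middle entry of \eqref{equ:Gamma} is $\varphi_1e_2=g$. So $\delta(M(g))=c$ and $\delta(M(1))=0$. Since $\delta(T_0)=0$, additivity gives $\delta(T_c)=c$.

(b) For every $g$, the module $M(g)$ has homology of dimensions $0,1,0$ on the open shell and is nonsingular outside its closure. It is not Fredholm on the boundary, because the index jumps there. So its spectral picture does not depend on $g$.

(c) Write $\equiv$ for equality modulo compact operators. We factor $g$ modulo compacts. On $Q\ot Q$ and $Q\ot L$ define
$$\chi(z^jw^k)=\frac{|j|}{1+|j|+|k|}\,z^jw^k,$$
and let $\Pi_1$ and $\Pi_2$ be the projections onto the monomials with $j\ge0$ and $k\ge0$, respectively. The operators
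$$[\chi,f],\qquad\chi[f,\Pi_1],\qquad(I-\chi)[f,\Pi_2]$$
are compact for every Laurent monomial $f$, since they are weighted shifts on $\mathbb Z^2$ whose weights tend to zero. By norm convergence of the Laurent series, they are compact for $f=h$ as well.

Let $h_1$ be the block diagonal part of $\chi h$ with respect to $\Pi_1$. Let $h_2$ be the block diagonal part of $(I-\chi)h$ with respect to $\Pi_2$. Then $h_1\equiv\chi h$ and $h_2\equiv(I-\chi)h$. The invertible operator $K_i=e^{h_i}$ commutes with $\Pi_i$, and it commutes with $z,w$ modulo compacts. Also $K_1K_2\equiv g$. The restriction map $Q\ot Q\to Q\ot L$ intertwines the two versions of $K_1$ exactly.

Let $\Theta=K_1\oplus K_1$ on $Q\ot Q\oplus P\ot L$, and put $\tilde d=\Theta^{-1}d_g\,(K_1\oplus K_2^{-1})$. Then $\tilde d$ is bounded below and
$$\tilde d(f_1,f_2)=(f_1-K_1^{-1}gK_2^{-1}f_2,\ f_1),$$
so $\tilde d\equiv d_1$. For a left inverse $\ell$ of $d_1$, the operator $\Theta'=I+(\tilde d-d_1)\ell$ satisfies $\Theta'\equiv I$ and $\Theta'd_1=\tilde d$. It is Fredholm of index zero, and its kernel meets $\ran d_1$ trivially. After adding a finite rank operator that vanishes on $\ran d_1$, we may assume that it is invertible.

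Now $\Theta\Theta'$ maps $\ran d_1$ onto $\ran d_g$ and commutes with $z,w$ modulo compacts. It therefore transports $M(g)$ to a compact perturbation of $M(1)$, and this defines $T_c$. If $c$ is replaced by $tc$ and $t\to0$, then $\Theta$ and $\Theta'$ tend to $I$ and no finite rank correction is needed. Hence $T_{tc}\to T_0$.
\end{proof}

For instance, $g=\exp(1/(zw))$ gives a pair that is not approximable. The usual index conditions all hold for it. Its index vanishes at every Fredholm point. For every square matrix $p$ of polynomials, $p(T_c)$ has index zero whenever it is semi-Fredholm. Indeed, both statements hold for diagonalizable pairs with finite spectrum, and they pass to limits and to compact perturbations.

\subsection{The set $\cN(B)$ of $B$-normal operators}
\label{ss:normal}

Let $\mathcal D(B)$ be the norm closure of the set of diagonalizable operators in $\cN(B)$. By \cite{CS}, $\mathcal D(B)=\cN(B)$ in finite dimension. On $\cH\oplus\cH$ let $J=\left[\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right]$. For $N=X\oplus Y^H$ the $J$-adjoint is $N^\star=Y\oplus X^H$, so $N\in\cN(J)$ exactly when $X$ and $Y$ commute.

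\begin{proposition}\label{prop:normal}
\begin{enumerate}[(a)]
\item If $N\in\mathcal D(B)$, then $(N,N^\star)$ is approximable. Hence its index and its determinant class vanish on the boundary of every bidisc on whose boundary it is Fredholm.
\item Let $XY=YX$ and $\sigma(X)\cap\sigma(Y^H)=\emptyset$. Then $X\oplus Y^H\in\mathcal D(J)$ if and only if $(X,Y)$ is approximable.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) We may assume that $N$ is diagonalizable. Round its eigenvalues by a function $f$ with finitely many values. The operator $f(N)$ is close to $N$ and commutes with every operator that commutes with $N$. So it commutes with $N^\star$. Taking adjoints, $f(N)^\star$ commutes with $N$, and hence with $f(N)$. Both $f(N)$ and $f(N)^\star$ are annihilated by polynomials with simple roots, so they form a diagonalizable pair. Now apply Theorem \ref{thm:necessary}.

(b) If $(X',Y')$ is diagonalizable, then $X'\oplus Y'^H$ is diagonalizable and $J$-normal. This gives one direction. Conversely, let $N=X\oplus Y^H\in\mathcal D(J)$. By (a), there are diagonalizable pairs $(N_j,N_j')$ with finite spectrum that converge to $(N,N^\star)$. The Riesz projections of $N_j$ for a fixed small neighbourhood of $\sigma(X)$ commute with $N_j'$ and converge to the projection onto $\cH\oplus0$. The restrictions of $(N_j,N_j')$ to their ranges are diagonalizable and converge to $(X,Y)$.
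\end{proof}

\begin{theorem}\label{thm:krein}
Suppose that both indices of $B$ are infinite. There is $N_0\in\mathcal D(B)$ such that, for every $\varepsilon>0$, some $N_1\in\cN(B)$ has the following properties.
\begin{enumerate}[(a)]
\item $N_1-N_0$ is compact and $\|N_1-N_0\|<\varepsilon$.
\item The pairs $(N_1,N_1^\star)$ and $(N_0,N_0^\star)$ have the same spectral picture.
\item A neighbourhood of $N_1$ in $\cN(B)$ contains no diagonalizable operator.
\end{enumerate}
\end{theorem}

\begin{proof}
By the spectral theorem, $B$ is congruent to $J$. A congruence acts on $B$-normal operators by a fixed similarity, so we may assume $B=J$. Take $T_0=(X_0,Y_0)$ and $T_{tc}=(X_1,Y_1)$ from Theorem \ref{thm:examples}, with $c\ne0$ and $t\neq0$ small. Choose $\mu>\|X_0\|+\|Y_0\|+1$ and put
$$N_i=(X_i+\mu I)\oplus Y_i^H,\qquad i=0,1.$$
Then (a) holds for small $t$. Translation does not affect approximability, so Proposition \ref{prop:normal}(b) gives $N_0\in\mathcal D(J)$ and (c).

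The pair $(N_i,N_i^\star)$ is the direct sum of $(X_i+\mu I,Y_i)$ and $(Y_i^H,X_i^H+\mu I)$. The Koszul complex of the second pair at $(\overline{\lambda_2},\overline{\lambda_1})$ is isomorphic to the adjoint of that of the first at $\lambda$. So (b) follows from Theorem \ref{thm:examples}(b).
\end{proof}

The results of this section carry over to $B=-B^H$ by passing to $iB$, since $\cN(B)=\cN(iB)$.

\section{Conclusions}
\label{s:conclusions}

For a commuting pair that is Fredholm on the boundary of a bidisc, approximation by diagonalizable pairs is obstructed by the index and by the determinant class. These are the only obstructions once one may add an approximable summand that is Fredholm on the same boundary. The determinant class can vary continuously while the spectral picture and the Calkin image stay fixed. So these data cannot describe the infinite dimensional form of the density theorems in \cite{MT} and \cite{CS}.

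We have not described the approximable pairs without an auxiliary summand. For a general $B$-normal operator we have proved only that the two conditions are necessary. A converse within $\cN(B)$, and the analogous problem for more than two operators, remain open.

\begin{thebibliography}{99}
\small
\bibitem{All} G.~R. Allan, Holomorphic vector-valued functions on a domain of holomorphy, J. London Math. Soc. 42 (1967), 509--513.
\bibitem{AFV} C. Apostol, C. Foia\c{s}, D. Voiculescu, Some results on non-quasitriangular operators IV, Rev. Roumaine Math. Pures Appl. 18 (1973), 487--514.
\bibitem{CS} R.~J. de la Cruz, P. Saltenberger, Density of diagonalizable matrices in sets of structured matrices defined from indefinite scalar products, arXiv:2007.00269.
\bibitem{Cur} R.~E. Curto, Fredholm and invertible $n$-tuples of operators. The deformation problem, Trans. Amer. Math. Soc. 266 (1981), 129--159.
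\bibitem{CH} R.~E. Curto, D.~A. Herrero, On closures of joint similarity orbits, Integral Equations Operator Theory 8 (1985), 489--556.
\bibitem{Don} S.~K. Donaldson, The approximation of instantons, Geom. Funct. Anal. 3 (1993), 179--200.
\bibitem{EP} J. Eschmeier, M. Putinar, Spectral Decompositions and Analytic Sheaves, Oxford University Press, 1996.
\bibitem{Gel} R. Gelca, Compact perturbations of Fredholm $n$-tuples, Proc. Amer. Math. Soc. 122 (1994), 195--198; arXiv:funct-an/9604005.
\bibitem{Gra} H. Grauert, Holomorphe Funktionen mit Werten in komplexen Lieschen Gruppen, Math. Ann. 133 (1957), 450--472; Analytische Faserungen \"uber holomorph-vollst\"andigen R\"aumen, Math. Ann. 135 (1958), 263--273.
\bibitem{Har} R. Hartshorne, Stable reflexive sheaves, Math. Ann. 254 (1980), 121--176.
\bibitem{Her} D.~A. Herrero, Approximation of Hilbert Space Operators, Vol.~1, 2nd ed., Longman, 1989.
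\bibitem{KN} J. Kaad, R. Nest, Canonical holomorphic sections of determinant line bundles, J. Reine Angew. Math. 746 (2019), 67--116.
\bibitem{MT} T.~S. Motzkin, O. Taussky, Pairs of matrices with property L. II, Trans. Amer. Math. Soc. 80 (1955), 387--401.
\bibitem{Nak} H. Nakajima, Lectures on Hilbert Schemes of Points on Surfaces, Amer. Math. Soc., 1999.
\bibitem{Rota} G.-C. Rota, On models for linear operators, Comm. Pure Appl. Math. 13 (1960), 469--472.
\bibitem{Ses} C.~S. Seshadri, Triviality of vector bundles over the affine space $K^2$, Proc. Nat. Acad. Sci. U.S.A. 44 (1958), 456--458.
\bibitem{Tay} J.~L. Taylor, A joint spectrum for several commuting operators, J. Funct. Anal. 6 (1970), 172--191; The analytic-functional calculus for several commuting operators, Acta Math. 125 (1970), 1--38.
\bibitem{Voi} D. Voiculescu, Norm-limits of algebraic operators, Rev. Roumaine Math. Pures Appl. 19 (1974), 371--378.
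\end{thebibliography}

\end{document}
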